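# Linear bandits on *every* convex body. The asymptotic minimax pseudo-regret is a martingale invariant.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotic minimax pseudo-regret of the adversarial linear bandit on every fixed compact action set in $\mathbb R^d$. The adversary is adaptive, the losses are affine with values in $[-1,1]$, and the feedback is one unbiased bit. The regret divided by $\sqrt n$ converges to an explicit, possibly infinite, martingale invariant of the convex hull. When the invariant is finite, as it is for every finite action set, mirror descent attains it, constant included. With exact feedback the invariant gives the asymptotic regret within a factor $\pi$. For $k$ arms, losses in $[0,1]$ and an adaptive adversary, the limit lies between $\sqrt k-1$ and $\sqrt k$.

Meza Lopez [ML] asks for a geometric description of the learnable adversarial bandits in Banach spaces, and for the role of Unified Mirror Descent [JKM20] in learning them. The learner in [ML], however, sees the whole loss function. In that regime regret is governed by martingale type, and mirror descent with a suitable regularizer is nearly optimal on every set [SST11; GSJ24]. This paper takes up both questions under bandit feedback.

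Much less is known there. For $N$ actions in $\mathbb R^d$ the regret is $O(\sqrt{dn\log N})$ [DHK07; BCK12]. Matching lower bounds have been found set by set, and the answer depends delicately on the set [Sha15; BCL18]. The information ratio gives upper bounds once a regularizer has been chosen [ZL19; LG21]. The decision-estimation coefficient gives general upper and lower bounds, separated by a factor depending on $\log N$ [FRSS22]. We know of no earlier description of the regret of every action set up to a universal constant, even as $n\to\infty$.

In the model of Section 1 we prove that the minimax pseudo-regret $\mathcal V_n$ on a convex body $\mathcal X$ satisfies
$$\lim_{n\to\infty}\frac{\mathcal V_n}{\sqrt n}=\sup_{dM=\sigma\,dW}\ \mathbb E\int_0^1\inf_{\Sigma}\big\|\Sigma^{-1/2}\sigma_t\big\|_1\,dt .$$
The supremum is over martingales inside $\mathcal X$. The infimum is over covariance matrices of distributions on $\mathcal X$ with mean $M_t$, and $\|\cdot\|_1$ is the trace norm.

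The difficulty is that what a bandit learner learns depends on what it plays, while the adversary must fix its comparator in advance. We show that a single martingale, chosen independently of the learner, is nevertheless an asymptotically optimal prior. Moreover, the value function of the martingale problem is, after smoothing, an optimal regularizer.

Martingale optimization problems appear as limits of repeated games in [MZ77; Gen13]. A PDE approach to partial monitoring, on a space of measures, is developed in [BEZ23]. We borrow Gaussian priors from [RT10], the van Trees inequality from [GL95], barrier exploration from [AHR08], and the techniques of mollifying and gluing supersolutions from [Kry00; Ric68].

## 1 Adversarial bandits in Banach spaces

Let $\mathcal A$ be a bounded subset of a Banach space, with at least two points, and let $\mathcal X$ be its closed convex hull.

**1.1.** *In round $t=1,\dots,n$:*

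1. *The adversary, who knows all past actions and observations, chooses a continuous affine function $f_t$ with $|f_t|\le1$ on $\mathcal A$.*
2. *The learner, who does not know $f_t$, draws $a_t\in\mathcal A$.*
3. *The learner pays $f_t(a_t)$ and observes a bit $y_t\in\{-1,1\}$ with conditional mean $f_t(a_t)$.*

Both players may randomize. The value is the minimax pseudo-regret
$$\mathcal V_n=\inf_{\rm learner}\ \sup_{\rm adversary}\ \sup_{x\in\mathcal X}\ \mathbb E\sum_{t=1}^n\big(f_t(a_t)-f_t(x)\big).$$
We write $\mathcal V_n^{\rm ex}$ for the value under *exact feedback*, $y_t=f_t(a_t)$. Any unbiased observation in $[-1,1]$ can be rounded randomly to a bit. Hence $\mathcal V_n$ is the worst case over all such observations, and $\mathcal V_n^{\rm ex}\le\mathcal V_n$. If $\mathcal A$ lies in a hyperplane missing the origin, as do the arms of a $k$-armed bandit, $m$-sets and perfect matchings, then affine losses are linear. In that case $\mathcal V_n^{\rm ex}$ is the usual value for linear losses bounded by one.

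Except in Corollary 8, $\mathcal A$ is compact and finite dimensional. We identify its affine hull with $\mathbb R^d$, so that $\mathcal X$ is a convex body with interior $\mathcal X^\circ$. A point of $\mathcal X$ can be replaced by a random point of $\mathcal A$ with that mean, which changes neither the expected loss nor the law of the bit. We therefore let the learner play in $\mathcal X$. All minimizers and supergradients below are chosen measurably.

## 2 Preliminaries

### 2.1 Convexity

For $m\in\mathcal X^\circ$, let $\mathcal S(m)$ be the set of covariance matrices of probability measures on $\mathcal X$ with mean $m$. It is compact and convex, and it contains a positive definite matrix. For $K\succ0$ and any $d\times d$ matrix $\sigma$, put
$$h(m,K)=\min_{0\prec\Sigma\in\mathcal S(m)}\operatorname{tr}(\Sigma^{-1}K^{-1}),\qquad \psi(m,\sigma)=\inf_{0\prec\Sigma\in\mathcal S(m)}\|\Sigma^{-1/2}\sigma\|_1 .$$

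**Lemma 1** (a special case of [Lie73; And79])**.** *The map $(\Sigma,K)\mapsto\operatorname{tr}(\Sigma^{-1}K^{-1})$ is jointly convex on pairs of positive definite matrices.*

*Proof.* Along a line, simultaneous diagonalization gives $\Sigma(t)^{-1}=\sum_iu_iu_i^\top/(1+tp_i)$ and $K(t)^{-1}=\sum_jv_jv_j^\top/(1+tq_j)$. The trace is $\sum_{i,j}\langle u_i,v_j\rangle^2(1+tp_i)^{-1}(1+tq_j)^{-1}$, a sum of log-convex functions of $t$. $\square$

Say that $(\Sigma,K,\sigma)$ is *matched at $m$* if $\Sigma$ attains $h(m,K)$ and $\sigma\sigma^\top=K^{-1}\Sigma^{-1}K^{-1}$.

**Lemma 2.**

*(i) We have $2\psi(m,\sigma)=\inf_{K\succ0}\{\operatorname{tr}(K\sigma\sigma^\top)+h(m,K)\}$. The function $h$ is convex in $K$. The function $\psi$ is convex in $m$ and jointly continuous.*

*(ii) Every $K\succ0$, and every invertible $\sigma$, belongs to a triple matched at $m$. For a matched triple,*
$$\psi(m,\sigma)=h(m,K)=\operatorname{tr}(K\sigma\sigma^\top).$$

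*(iii) For a matched triple put $T=\Sigma^{-1}K^{-1}\Sigma^{-1}$. There is $b\in\mathbb R^d$ with*
$$(a-m)^\top T(a-m)\le h(m,K)+\langle b,a-m\rangle\qquad(a\in\mathcal X).\tag{1}$$
*Both $K$ and $b$ stay bounded as $(m,\sigma)$ ranges over a compact subset of $\mathcal X^\circ\times GL_d$.*

*Proof.* (i) Let $\Lambda(\Sigma,K)=\operatorname{tr}(K\sigma\sigma^\top)+\operatorname{tr}(\Sigma^{-1}K^{-1})$. Cauchy–Schwarz, applied to $\Sigma^{-1/2}K^{-1/2}\cdot K^{1/2}\sigma$, gives $2\|\Sigma^{-1/2}\sigma\|_1\le\Lambda(\Sigma,K)$. For invertible $\sigma$ there is equality at the unique $K\succ0$ with $K\sigma\sigma^\top K=\Sigma^{-1}$, and the two terms of $\Lambda$ are then equal. By approximation,
$$2\|\Sigma^{-1/2}\sigma\|_1=\inf_{K\succ0}\Lambda(\Sigma,K)\tag{2}$$
for every $\sigma$. By Lemma 1, the left side of (2) is convex and nonincreasing in $\Sigma$, and $h$ is convex in $K$. The covariance of a mixture dominates the average of the covariances, so $\psi$ is convex in $m$.

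For continuity, let $m,m'$ lie in a compact subset of $\mathcal X^\circ$, with $|m-m'|\le c\gamma$ for a small constant $c$ and some $\gamma\in(0,1)$. Then $m=(1-\gamma)m'+\gamma m''$ with $m''$ bounded away from $\partial\mathcal X$. So for each $\Sigma'\in\mathcal S(m')$ there is $\Sigma\in\mathcal S(m)$ with $\Sigma\succeq(1-\gamma)\Sigma'+c'\gamma\,\mathrm{Id}$. It follows that
$$\psi(m,\sigma)\le(1-\gamma)^{-1/2}\psi(m',\sigma')+C\gamma^{-1/2}\|\sigma-\sigma'\|.$$
The same holds with the two pairs exchanged.

(ii) Given $K$, take a minimizing $\Sigma$ and $\sigma=K^{-1}\Sigma^{-1/2}$. Given an invertible $\sigma$, the sublevel sets of $\Lambda$ are compact, and a joint minimizer $(\Sigma,K)$ yields a matched triple. Conversely, a matched triple minimizes $\Lambda$ in each variable separately. Since $\Lambda$ is smooth and jointly convex, it is a joint minimizer. The identities follow from (i).

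(iii) First-order optimality says that $\Sigma$ maximizes $\operatorname{tr}(T\Sigma')$ over $\Sigma'\in\mathcal S(m)$, with value $h(m,K)$. Thus the concave envelope on $\mathcal X$ of the left side of (1) equals $h(m,K)$ at $m$. Take for $b$ a supergradient there. On a compact set of pairs $(m,\sigma)$, the identities in (ii) bound $K$, then $\Sigma^{-1}$ and $K^{-1}$, and hence $T$ and $b$. $\square$

### 2.2 Regularizers

**Definition 1.** *A* supersolution *on $Y\subset\mathcal X^\circ$ is a function $\phi$, of class $C^2$ near $Y$, such that on $Y$*
$$\nabla^2\phi\prec0,\qquad h\big(m,-\nabla^2\phi(m)\big)\le\phi(m).$$

We also use a self-concordant barrier $\beta$ for $\mathcal X$, which always exists [NN94]. Translate so that $\min\beta=\beta(0)=0$. Write $H=\nabla^2\beta$ and $|z|_m^2=z^\top H(m)z$. If $r=|z|_m<1$, then $m+z\in\mathcal X^\circ$ and
$$(1-r)^2H(m)\preceq H(m+z)\preceq(1-r)^{-2}H(m).$$
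Moreover, $\beta\le\nu\log(1/\delta)$ on $(1-\delta)\mathcal X$, where $\nu$ is the parameter of the barrier.

### 2.3 Martingales

Let $W$ be a standard Brownian motion in $\mathbb R^d$. A *control* from $m$ is a bounded progressively measurable matrix process $\sigma$ such that $M_t=m+\int_0^t\sigma\,dW$ stays in a deterministic compact subset of $\mathcal X^\circ$. Its *payoff* is $\mathbb E\int_0^1\psi(M_t,\sigma_t)\,dt$.

**Definition 2.** *Let $\varphi(m)$ be the supremum of the payoffs of controls from $m$. The* bandit constant *of $\mathcal X$ is $\kappa(\mathcal X)=\sup_m\varphi(m)$.*

By Brownian scaling, the supremum of the payoffs on a time interval of length $\tau$ is $\sqrt\tau\,\varphi(m)$.

## 3 Unified Mirror Descent with bandit feedback

We use the dual averaging instance of Unified Mirror Descent, with time-dependent regularizers and the classical unbiased estimator.

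**Definition 3.** *Let $Y\subset\mathcal X^\circ$ be compact and convex, and let $R_1,\dots,R_n$ be continuous and strictly convex on $Y$. Start from $L_0=0$. In round $t$:*

*(i) let $m_t$ minimize $\langle L_{t-1},x\rangle+R_t(x)$ over $Y$;*

*(ii) draw $a_t$ from a distribution with mean $m_t$ and covariance $\Sigma_t\succ0$;*

*(iii) set $v_t=y_t\Sigma_t^{-1}(a_t-m_t)$ and $L_t=L_{t-1}+v_t$.*

Conditionally on the past and on $f_t$, we have $\mathbb Ef_t(a_t)=f_t(m_t)$ and $\mathbb Ev_t=\nabla f_t$. Since $y_t^2=1$, we also have $\mathbb Ev_tv_t^\top=\Sigma_t^{-1}$.

## 4 Main results

**Theorem 3.** *For every compact $\mathcal A\subset\mathbb R^d$ whose convex hull $\mathcal X$ has nonempty interior,*
$$\lim_{n\to\infty}\frac{\mathcal V_n}{\sqrt n}=\kappa(\mathcal X)\in(0,\infty].$$
*Under exact feedback,*
$$\frac{\kappa(\mathcal X)}\pi\le\liminf_n\frac{\mathcal V_n^{\rm ex}}{\sqrt n}\le\limsup_n\frac{\mathcal V_n^{\rm ex}}{\sqrt n}\le\kappa(\mathcal X).$$

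The upper bound is attained by mirror descent on $\mathcal X$ itself.

**Theorem 4.** *Suppose $\kappa(\mathcal X)<\infty$. For every large $n$ there are a set $Y$, regularizers and sampling distributions for which the algorithm of Definition 3 has pseudo-regret at most*
$$\kappa(\mathcal X)\sqrt n+O_{\mathcal X}(\sqrt n/\log n).$$

The constant also has a description without martingales.

**Theorem 5.** *We have*
$$\kappa(\mathcal X)=\sup_Y\ \inf\Big\{\max_Y\phi:\ \phi\text{ is a supersolution on }Y\Big\},$$
*where $Y$ runs over the compact convex subsets of $\mathcal X^\circ$.*

Thus any martingale certifies a lower bound and any supersolution certifies an upper bound, and there is no gap between them.

**Corollary 6.** *Consider the classical $k$-armed bandit, $k\ge2$, with losses in $[0,1]$ and an adaptive adversary. Its minimax pseudo-regret is $(c_k+o(1))\sqrt n$ as $n\to\infty$, where*
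$$\sqrt k-1\le c_k\le\sqrt k,\qquad c_2=\tfrac12 .$$

For comparison, the classical lower bound is $\frac1{20}\sqrt{kn}$ for $n\ge k$ [ACFS02], and it holds for oblivious adversaries. The best upper bound we know is $\sqrt{2kn}+O(k)$ [ZL19], obtained with the regularizer that underlies the algorithm of [AB09].

**Corollary 7.**

*(i) $\kappa(\mathcal X_1\times\mathcal X_2)=\kappa(\mathcal X_1)+\kappa(\mathcal X_2)$. In particular, $\mathcal V_n\sim d\sqrt n$ on the $d$-dimensional cube.*

*(ii) If $\mathcal A$ has $N$ points, then $\kappa(\mathcal X)\le2\sqrt{d\log N}$.*

*(iii) If $\mathcal X$ is centrally symmetric, then $\kappa(\mathcal X)\ge\sqrt d/4$.*

*(iv) The Euclidean ball of dimension $d\ge2$ has $\kappa=\infty$.*

**Corollary 8.** *Let $\mathcal A=\mathcal X\ne\{0\}$ be a closed, bounded, convex, symmetric subset of a Banach space. Then $\mathcal V_n=O(\sqrt n)$ if and only if $\mathcal X$ is finite dimensional and $\kappa(\mathcal X)<\infty$. The same holds for $\mathcal V_n^{\rm ex}$.*

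### 4.1 Proofs of results

We write $\kappa=\kappa(\mathcal X)$.

**Proposition 9.** *Suppose $\kappa<\infty$. Let $\rho$ be a smooth, symmetric, compactly supported probability density. Then $\varphi_\rho=\varphi*\rho$ is a supersolution on $\{m:m+\operatorname{supp}\rho\subset\mathcal X^\circ\}$. Moreover, $\varphi$ agrees almost everywhere with a concave function taking values in $[0,\kappa]$.*

*Proof.* A control from $x$ is also a control from all nearby points, with nearly the same payoff. Hence $\varphi$ is lower semicontinuous.

Fix $m$, a matrix $\sigma$ and $\tau\in(0,1)$. Let $\zeta_s=\sigma W_{s\wedge\theta}$, where $\theta$ is the exit time of $\sigma W$ from a small ball about $0$. For each $x\in m+\operatorname{supp}\rho$ we claim that
$$\varphi(x)\ge\mathbb E\int_0^{\tau\wedge\theta}\psi(x+\zeta_s,\sigma)\,ds+\sqrt{1-\tau}\;\mathbb E\varphi(x+\zeta_\tau).\tag{3}$$
As in [BT11], take a continuous $g\le\varphi$. By compactness, finitely many controls suffice to obtain, from every possible value $x'$ of $x+\zeta_\tau$, a payoff on $[\tau,1]$ of at least $\sqrt{1-\tau}\,g(x')$ minus an arbitrarily small error. Concatenating gives (3) with $g$ in the last term. Now let $g$ increase to $\varphi$.

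Average (3) against $\rho$. Since $\psi$ is convex in its first argument and $\rho$ has mean zero, (3) holds at $m$ with $\varphi_\rho$ in place of $\varphi$. Divide by $\tau$ and let $\tau\to0$. With $K=-\nabla^2\varphi_\rho(m)$, Itô's formula gives
$$2\psi(m,\sigma)\le\varphi_\rho(m)+\operatorname{tr}(K\sigma\sigma^\top)\qquad\text{for every }\sigma .$$
If $u^\top Ku\le0$ for a unit vector $u$, then $\sigma=\lambda uu^\top$ contradicts this for large $\lambda$. So $K\succ0$. Choosing $\sigma$ matched with $K$ gives $h(m,K)\le\varphi_\rho(m)$, by Lemma 2(ii).

Finally, as $\rho$ shrinks to a point mass, the concave functions $\varphi_\rho$, which take values in $[0,\kappa]$, converge to $\varphi$ in $L^1_{\rm loc}$. This proves the last assertion. $\square$

*Proof of Theorem 5.* Proposition 9 shows that the right side is at most $\kappa$. Conversely, let a control keep $M$ in $Y$, let $\phi$ be a supersolution on $Y$, and put $K=-\nabla^2\phi$. The drift of $\sqrt{1-t}\,\phi(M_t)$ is
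$$-\frac12\Big(\frac{\phi(M_t)}{\sqrt{1-t}}+\sqrt{1-t}\,\operatorname{tr}\big(K(M_t)\sigma_t\sigma_t^\top\big)\Big).\tag{4}$$
By Lemma 2(i), applied with the matrix $\sqrt{1-t}\,K$, this is at most $-\psi(M_t,\sigma_t)$. As $\phi\ge0$, the payoff is at most $\phi(M_0)$. $\square$

*Proof of Theorem 4.* Replace $\varphi$ by its concave version from Proposition 9. Constants $C$ depend only on $\mathcal X$, and $n$ is large. Put
$$\epsilon=(\log n)^{-8},\quad w=\epsilon^{1/4}\sqrt n,\quad r=\epsilon^4,\quad\delta=n^{-2/3},\quad Y=(1-\delta)\mathcal X,\quad s_t=\sqrt{n+1-t}.$$

*Step 1: the regularizer.* The function $\varphi$ need not be smooth, and it must be smoothed at a scale that shrinks near the boundary. Fix a random vector $U$ with a smooth symmetric density supported in the unit ball. For $c\in\mathcal X^\circ$ and $|x-c|_c\le\frac12$, let
$$\varphi_c(x)=\mathbb E\,\varphi\big(x+\epsilon H(c)^{-1/2}U\big),\qquad K_c=-\nabla^2\varphi_c .$$
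By Proposition 9, $\varphi_c$ is a supersolution on this ellipsoid, with values in $[0,\kappa]$. Its third derivatives, measured in $|\cdot|_c$, are at most $C\epsilon^{-3}$. By concavity, $\varphi$ is $4\kappa$-Lipschitz for $|\cdot|_c$ on $\{|x-c|_c\le\frac34\}$. Hence $|\varphi_c-\varphi|\le4\kappa\epsilon$.

Choose a finite set $\mathcal N\subset Y$ such that every $x\in Y$ has $|x-c|_c^2\le\epsilon$ for some $c\in\mathcal N$. On $Y$ define
$$\tilde\varphi(x)=\min_{c\in\mathcal N:\ |x-c|_c\le1/2}\Big\{\varphi_c(x)+\sqrt\epsilon\,|x-c|_c^2\Big\},\qquad R_t=w\beta-s_t\tilde\varphi\quad(0\le t\le n).$$
Then $0\le\tilde\varphi\le\kappa+\epsilon$. Call $c$ *active* at $x$ if it attains the minimum. Comparing with a centre at squared distance at most $\epsilon$ shows that an active centre satisfies
$$|x-c|_c^2\le8\kappa\sqrt\epsilon+\epsilon\le\tfrac1{64}.$$
Consequently, near each point of $Y$, the function $R_t$ is the maximum of a fixed finite family of the smooth functions
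$$g_c=w\beta-s_t\big(\varphi_c+\sqrt\epsilon\,|\cdot-c|_c^2\big).$$
On $\{|x-c|_c\le\frac12\}$ we have $\nabla^2g_c\succeq(w/4-2s_t\sqrt\epsilon)H(c)\succ0$. So $R_t$ is continuous and strictly convex on $Y$.

*Step 2: quadratic growth.* Fix a round and write $m=m_t$, $L=L_{t-1}$ and $s=s_t$. By first-order optimality there are probability weights $\pi_c$ on the centres active at $m$ such that
$$\Big\langle L+\sum_c\pi_c\nabla g_c(m),\,x-m\Big\rangle\ge0\qquad(x\in Y).$$
Put $K=\sum_c\pi_cK_c(m)$ and $Q=sK+\frac w2H(m)$. Convexity of $h$ gives
$$h(m,K)\le\sum_c\pi_c\varphi_c(m)\le\tilde\varphi(m).\tag{5}$$
If $c$ is active at $m$ and $|x-m|_m\le r$, then $|x-c|_c\le\frac12$ and
$$\nabla^2g_c(x)\succeq sK_c(m)+\Big((1-r)^2w-Cs\big(\epsilon^{-3}r+\sqrt\epsilon\big)\Big)H(m)\succeq sK_c(m)+\frac w2H(m).$$
For such $x\in Y$ we have $R_t(x)\ge\sum_c\pi_cg_c(x)$, with equality at $m$. Taylor's formula therefore yields
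$$\langle L,x\rangle+R_t(x)\ge\langle L,m\rangle+R_t(m)+\tfrac12(x-m)^\top Q(x-m).\tag{6}$$

*Step 3: sampling.* Draw $a_t$ from a mixture of three distributions, each with mean $m$.

- With weight $1-2\epsilon$, use a distribution whose covariance attains $h(m,K)$.
- With weight $\epsilon$, use the uniform distribution on the points $m\pm H(m)^{-1/2}e_i$. Its covariance is $H(m)^{-1}/d$.
- With weight $\epsilon$, play $m/(1-\delta)$ with probability $1-\delta$, and otherwise draw from a fixed distribution on $\mathcal X$ with mean $0$ and covariance $\Sigma_0\succ0$. The resulting covariance dominates $\delta\Sigma_0$.

The first component and (5) give, conditionally on the past,
$$\mathbb E\,v_t^\top Q^{-1}v_t=\operatorname{tr}(\Sigma_t^{-1}Q^{-1})\le\frac{\tilde\varphi(m)}{(1-2\epsilon)s}.\tag{7}$$
The other two components give, for every outcome,
$$v_t^\top H(m)^{-1}v_t\le\frac d\epsilon\,(a_t-m)^\top\Sigma_t^{-1}(a_t-m)\le\frac C{\epsilon^2\delta}\le\Big(\frac{wr}4\Big)^2.\tag{8}$$

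*Step 4: summation.* Let $\Psi_t(L)=\min_{x\in Y}\{\langle L,x\rangle+R_t(x)\}$. By (6) and (8), the convex function $\langle L_t,\cdot\rangle+R_t$ is at least as large on $Y\cap\{|x-m_t|_{m_t}=r\}$ as at $m_t$. Its minimum over $Y$ is therefore attained in the region where (6) applies. Completing the square,
$$\Psi_t(L_t)\ge\Psi_t(L_{t-1})+\langle v_t,m_t\rangle-\tfrac12v_t^\top Q^{-1}v_t .$$
Evaluating $R_{t-1}$ at $m_t$ gives
$$\Psi_t(L_{t-1})\ge\Psi_{t-1}(L_{t-1})+(s_{t-1}-s_t)\tilde\varphi(m_t).$$
Also $\Psi_0(0)\ge-s_0(\kappa+\epsilon)$, and $\Psi_n(L_n)\le\langle L_n,x\rangle+w\beta(x)$ for $x\in Y$. Sum these inequalities, take expectations and use (7). Since $s_{t-1}-s_t\le1/(2s_t)$, we get for $x\in Y$
$$\begin{aligned}\mathbb E\sum_t\big(f_t(a_t)-f_t(x)\big)&\le w\beta(x)+(\kappa+\epsilon)\Big(s_0+\sum_{t=1}^n\Big[\frac1{2(1-2\epsilon)s_t}-(s_{t-1}-s_t)\Big]\Big)\\&\le w\nu\log\frac1\delta+(\kappa+\epsilon)\Big(\frac{\sqrt n}{1-2\epsilon}+1\Big).\end{aligned}$$
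Passing from comparators in $Y$ to comparators in $\mathcal X$ costs at most $2\delta n=2n^{1/3}$. Finally, $w\log(1/\delta)=O(\sqrt n/\log n)$. $\square$

For the lower bound we treat both kinds of feedback together. Let $I$ bound the Fisher information of one observation about $u=f_t(a_t)$, for all sufficiently small $|u|$.

- A bit has information $1/(1-u^2)$, so any $I>1$ will do.
- Under exact feedback, the adversary adds to $f_t$ an independent random constant with density $\ell^{-1}\cos^2(\pi x/2\ell)$ on $[-\ell,\ell]$, where $\ell<1$. This does not change the regret, and the loss remains admissible when $f_t$ is small. The information is $\pi^2/\ell^2$, so any $I>\pi^2$ will do.

Fix $\epsilon\in(0,\frac12)$. Let $Z\in\mathbb R^d$ have independent coordinates with a common symmetric, compactly supported $C^1$ density of Fisher information at most $1+\epsilon$.

**Lemma 10.** *Let $(m,\sigma)$ range over a compact subset of $\mathcal X^\circ\times GL_d$, and let $\xi=\sigma Z$ be known only to the adversary. For all large $N$, uniformly in $(m,\sigma)$, there is an admissible adaptive strategy such that every learner has*
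$$\mathbb E\sum_{t=1}^N\big(f_t(a_t)-f_t(m+\xi)\big)\ge\sqrt{(1-2\epsilon)N/I}\;\psi(m,\sigma).$$

*Proof.* Take a matched triple $(\Sigma,K,\sigma)$, take $T$ and $b$ from Lemma 2, and write $h=h(m,K)=\psi(m,\sigma)$. Define deterministic sequences by
$$\lambda=\sqrt{\frac{1-2\epsilon}{IN}},\qquad\omega_1=1+\epsilon,\qquad\ell_t=\lambda\omega_t,\qquad\omega_{t+1}=\omega_t+I\ell_t^2,\qquad c_s=I\ell_s^2\sum_{t=s+1}^N\frac{\ell_t}{\omega_t^2}.$$
Since $1/\omega_t-1/\omega_{t+1}\le I\lambda^2$, we have $1\le\omega_t\le1/\epsilon$ for $t\le N$. Hence $\ell_t$ and $c_t$ are at most $\lambda/\epsilon^2$.

Let $\hat\xi_t$ be the posterior mean of $\xi$ given the actions and observations before round $t$. The posterior does not depend on the learner's strategy, so the adversary can compute it. The adversary plays
$$f_t(a)=\big\langle\ell_tK(\hat\xi_t-\xi)+c_tb,\ a-m\big\rangle .$$
These functions are uniformly $O(N^{-1/2})$ on $\mathcal X$, hence admissible for large $N$.

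Condition on the learner's internal randomness, and put
$$P_t=\mathbb E(\xi-\hat\xi_t)(\xi-\hat\xi_t)^\top,\qquad\Sigma_t=\mathbb E(a_t-m)(a_t-m)^\top,\qquad e_t=\mathbb E\langle b,a_t-m\rangle .$$
The error $\xi-\hat\xi_t$ is orthogonal to all functions of the past, and $\mathbb E\xi=0$. Therefore
$$\mathbb E\big(f_t(a_t)-f_t(m+\xi)\big)=\ell_t\operatorname{tr}(KP_t)+c_te_t.\tag{9}$$

We bound $P_t$ from below by the van Trees argument. Let $\Xi$ be the gradient in $\xi$ of the logarithm of the joint density of $(\xi,y_1,\dots,y_{t-1})$. Integration by parts gives $\mathbb E(\xi-\hat\xi_t)\Xi^\top=-\mathrm{Id}$, so $P_t\succeq(\mathbb E\,\Xi\Xi^\top)^{-1}$ by Cauchy–Schwarz.

The vector $\Xi$ is the sum of the score of the prior and one martingale difference for each observation. The prior contributes at most $(1+\epsilon)(\sigma\sigma^\top)^{-1}=(1+\epsilon)K\Sigma K$ to $\mathbb E\,\Xi\Xi^\top$. For a fixed past, the gradient of $f_s(a_s)$ in $\xi$ is $-\ell_sK(a_s-m)$, so observation $s$ contributes at most $I\ell_s^2K\Sigma_sK$. Thus
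$$\operatorname{tr}(KP_t)\ge\operatorname{tr}(K^{-1}S_t^{-1}),\qquad S_t=(1+\epsilon)\Sigma+I\sum_{s<t}\ell_s^2\Sigma_s .$$
Convexity of the matrix inverse gives $S_t^{-1}\succeq2\omega_t^{-1}\Sigma^{-1}-\omega_t^{-2}\Sigma^{-1}S_t\Sigma^{-1}$. We have $\operatorname{tr}(T\Sigma)=h$, and (1) gives $\operatorname{tr}(T\Sigma_s)\le h+e_s$. Hence
$$\operatorname{tr}(KP_t)\ge\frac{2h}{\omega_t}-\frac{\operatorname{tr}(TS_t)}{\omega_t^2}\ge\frac h{\omega_t}-\frac I{\omega_t^2}\sum_{s<t}\ell_s^2e_s .$$
Insert this in (9) and sum over $t$. By the choice of $c_s$, all terms containing $e_s$ cancel. What remains is $h\sum_t\ell_t/\omega_t=hN\lambda$. $\square$

*Proof of Theorem 3.* The upper bounds follow from Theorem 4, and $\kappa>0$ because any nonzero control has positive payoff. For the lower bounds, fix a control $\sigma$ with martingale $M$ and payoff $P$. Choose a compact $Y_0$ containing $M$, and $\varrho>0$ such that the closed $2\varrho$-neighbourhood of $Y_0$ lies in $\mathcal X^\circ$.

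*Discretization.* Let $J$ be a power of two and $G_j=\sqrt J\,(W_{j/J}-W_{(j-1)/J})$. As $J\to\infty$, we can approximate $\sigma$ in $L^2(dt\times d\mathbb P)$ by uniformly bounded step processes whose $j$-th value $\sigma_j$ is a function of $G_1,\dots,G_{j-1}$. Perturb each $\sigma_j$ by at most $\epsilon$ in operator norm, so that its singular values are at least $\epsilon$.

Give the coordinates of $Z$ the density proportional to $e^{-x^2/2}\cos^2(\pi x/2A)$ on $[-A,A]$. For $A$ large in terms of $\epsilon$, the Fisher information is at most $1+\epsilon$. For such $A$ we can also arrange that the coordinatewise quantile transform $Z_j$ of $G_j$ satisfies $\mathbb E|Z_j-G_j|^2\le\epsilon^2$. This transform is injective, so $\sigma_j$ is a function of $Z_1,\dots,Z_{j-1}$. Put
$$M'_j=M_0+J^{-1/2}\sum_{i\le j}\sigma_iZ_i .$$
Orthogonality of martingale differences and Doob's inequality give
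$$\limsup_{J\to\infty}\ \mathbb E\max_j|M'_j-M_{j/J}|^2\le C\epsilon^2,$$
with $C$ independent of $\epsilon$.

Stop $M'$ at the first index $j_*$ at which its distance from $Y_0$ exceeds $\varrho$. For large $J$ its steps have length at most $\varrho$, so the stopped martingale stays in $\mathcal X^\circ$. Since $\psi$ is bounded and uniformly continuous on compact sets,
$$P'=\mathbb E\,\frac1J\sum_{j\le J\wedge j_*}\psi(M'_{j-1},\sigma_j)$$
is arbitrarily close to $P$ when $\epsilon$ is small and then $J$ is large. Fix such $\epsilon$ and $J$.

*The adversary.* Draw $Z_1,\dots,Z_J$ before the game, and let $x^*=M'_{J\wedge j_*}$. Divide time into $J$ phases of $N=\lfloor n/J\rfloor$ rounds. In phase $j\le j_*$, play the strategy of Lemma 10 for the point $M'_{j-1}$, the matrix $\sigma_j/\sqrt J$ and the hidden vector $Z_j$. In all other rounds play $0$.

The vector $Z_j$ is independent of $Z_1,\dots,Z_{j-1}$ and of everything that happens before phase $j$, so the lemma applies conditionally. Later increments of $M'$ are conditionally centred, so $\mathbb Ef_t(x^*)=\mathbb Ef_t(M'_j)$ for $t$ in phase $j\le j_*$. For large $n$, every learner therefore has
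$$\mathbb E\sum_{t=1}^n\big(f_t(a_t)-f_t(x^*)\big)\ge\sqrt{(1-2\epsilon)NJ/I}\;P'.$$
Some realization of $(Z_1,\dots,Z_J)$ does at least as well as the average, and for that realization $x^*$ is a fixed comparator. Let $n\to\infty$, then let $\epsilon\to0$ and $P\to\kappa$. Finally let $I$ decrease to $1$, or to $\pi^2$ for exact feedback. $\square$

*Proof of Corollary 6.* Rescale the losses to $[-1,1]$ and let $\mathcal X$ be the simplex. The learner can round its observations to bits. The adversary can draw a vector of bits with mean $f_t$ and use it as the loss vector. So Theorem 3 gives $c_k=\kappa/2$.

We first record a lower-bound criterion. Let $\phi$ be smooth and bounded on $\mathcal X^\circ$, with $K=-\nabla^2\phi\succ0$ and $\phi\le h(m,K)$. Suppose that $\sigma(m)$ is smooth and matched with $K(m)$, and that the solution of
$$dM=(1-t)^{-1/2}\sigma(M)\,dW$$
does not reach $\partial\mathcal X$ before time $1$. By Lemma 2(ii), the drift (4) is then at least minus the running payoff. Stop at exit times from compact sets and at deterministic times tending to $1$. This gives $\kappa\ge\phi(M_0)$.

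On the simplex, $\mathcal S(m)$ has a greatest element $\Sigma=\operatorname{diag}(m)-mm^\top$. On the tangent hyperplane its inverse is the form $\sum_ix_i^2/m_i$. For $\phi=2\sum_i\sqrt{m_i}$, the inverse of $K$ on that hyperplane is
$$D-\frac{D\mathbf 1\mathbf 1^\top D}{\mathbf 1^\top D\mathbf 1},\qquad D=\operatorname{diag}(2m_i^{3/2}).$$
Hence
$$h(m,K)=2\sum_i\sqrt{m_i}-2\,\frac{\sum_im_i^2}{\sum_im_i^{3/2}}\in[\phi-2,\phi].$$
So $\phi$ is a supersolution, and $\kappa\le2\sqrt k$.

For $\sigma=K^{-1}\Sigma^{-1/2}$ we have $(\sigma\sigma^\top)_{ii}=\sum_j(K^{-1})_{ij}^2/m_j\le C_km_i^2$. The logarithms of the coordinates of $M$ thus have bounded drift and variance on every interval $[0,t]$ with $t<1$, and the boundary is not reached. The criterion, applied to $\phi-2$ at the barycentre, gives $\kappa\ge2\sqrt k-2$.

For $k=2$ take $\mathcal X=[0,1]$ and $\phi=2\sqrt{m(1-m)}$. Then $h(m,K)=\phi$ and $\sigma=2m(1-m)$, and the boundary is again not reached. Both bounds give $\kappa=1$. $\square$

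*Proof of Corollary 7.* (i) The sum of supersolutions on the two factors is a supersolution on the product, as product distributions show. Theorem 5 gives $\le$.

For $\ge$, run controls on the two factors independently, so that $\sigma$ is block diagonal. The quantity $\|\Sigma^{-1/2}\sigma\|_1$ is convex in $\Sigma$, and it is unchanged when the off-diagonal blocks of $\Sigma$ change sign. Deleting those blocks therefore does not increase it, so the payoff is at least the sum of the two payoffs. The statement on the cube follows from $\kappa([0,1])=1$.

(ii) Let $E(m)\in[0,\log N]$ be the largest entropy of a distribution on $\mathcal A$ with mean $m$. The maximizer is an exponential family, and $-\nabla^2E$ is the inverse of its covariance. So $d/\lambda+\lambda E$ is a supersolution for every $\lambda>0$. Optimize over $\lambda$.

(iii) By John's theorem we may assume $B_2^d\subset\mathcal X\subset\sqrt d\,B_2^d$. Every $\Sigma\in\mathcal S(m)$ then has trace at most $d$, so $\|\Sigma^{-1/2}\|_1\ge d$. Start at $0$ and use $\sigma=\mathrm{Id}/(2\sqrt d)$ until $|M|$ reaches $\frac34$. This happens before time $1$ with probability at most $\frac49$. Until then, $\psi\ge\sqrt d/2$.

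(iv) Here $\operatorname{tr}\Sigma\le1-|m|^2$ on $\mathcal S(m)$. Start at a nonzero point of a fixed coordinate plane. Use $\sigma=\lambda\sqrt{1-|M|^2}\,uu^\top$, where $u$ is $M/|M|$ rotated by a right angle in that plane. Then $1-|M_t|^2=e^{-\lambda^2t}(1-|M_0|^2)$, so this is a control. Its payoff is at least $\lambda$, which is arbitrary. $\square$

*Proof of Corollary 8.* The finite dimensional case is Theorem 3. If $\mathcal X$ is infinite dimensional, then for every $d$ some bounded linear map sends it onto a symmetric convex set with nonempty interior in $\mathbb R^d$. Restrict the adversary to losses that factor through this map. Theorem 3 and Corollary 7(iii) give $\liminf_n\mathcal V_n^{\rm ex}/\sqrt n\ge\sqrt d/(4\pi)$ for every $d$. $\square$

## 5 Conclusion

In the model of Section 1, the bandit constant plays the part that martingale type plays under full information. It is defined by martingales in the action set, it gives the asymptotic value of the game, and its dual description supplies an optimal regularizer whenever it is finite.

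### 5.1 Future Work

Our results concern a fixed action set as $n\to\infty$, and they leave several questions open.

- The lower bound does not say how large $n$ must be, nor how fast $\mathcal V_n/\sqrt n$ grows when $\kappa=\infty$.
- The lower bound uses an adaptive adversary. For oblivious adversaries we have only the upper bound.
- Under exact feedback the lower bound uses constant loss functions. It does not cover purely linear losses on symmetric sets, where the dependence on the dimension can be better [BCK12; BCL18].
- We do not know when $\kappa$, or the optimal regularizer, can be computed efficiently.

## References

[AB09] J.-Y. Audibert and S. Bubeck, *Minimax policies for adversarial and stochastic bandits*, COLT, 2009.

[ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, *The nonstochastic multiarmed bandit problem*, SIAM J. Comput. **32** (2002).

[AHR08] J. Abernethy, E. Hazan, and A. Rakhlin, *Competing in the dark: an efficient algorithm for bandit linear optimization*, COLT, 2008.

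[And79] T. Ando, *Concavity of certain maps on positive definite matrices and applications to Hadamard products*, Linear Algebra Appl. **26** (1979).

[BCK12] S. Bubeck, N. Cesa-Bianchi, and S. Kakade, *Towards minimax policies for online linear optimization with bandit feedback*, COLT, 2012.

[BCL18] S. Bubeck, M. Cohen, and Y. Li, *Sparsity, variance and curvature in multi-armed bandits*, ALT, 2018.

[BEZ23] E. Bayraktar, I. Ekren, and X. Zhang, *A PDE approach for regret bounds under partial monitoring*, J. Mach. Learn. Res. **24** (2023).

[BT11] B. Bouchard and N. Touzi, *Weak dynamic programming principle for viscosity solutions*, SIAM J. Control Optim. **49** (2011).

[DHK07] V. Dani, T. Hayes, and S. Kakade, *The price of bandit information for online optimization*, NIPS, 2007.

[FRSS22] D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan, *On the complexity of adversarial decision making*, NeurIPS, 2022.

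[Gen13] F. Gensbittel, *Covariance control problems over martingales with fixed terminal distribution arising from game theory*, SIAM J. Control Optim. **51** (2013).

[GL95] R. Gill and B. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli **1** (1995).

[GSJ24] K. Gatmiry, J. Schneider, and S. Jegelka, *Computing optimal regularizers for online linear optimization*, arXiv:2410.17336.

[JKM20] A. Juditsky, J. Kwon, and E. Moulines, *Unifying mirror descent and dual averaging*, 2020.

[Kry00] N. Krylov, *On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients*, Probab. Theory Related Fields **117** (2000).

[LG21] T. Lattimore and A. György, *Mirror descent and the information ratio*, COLT, 2021.

[Lie73] E. Lieb, *Convex trace functions and the Wigner–Yanase–Dyson conjecture*, Adv. Math. **11** (1973).

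[ML] I. Meza Lopez, *Bandits and online optimization in infinite spaces. UMD spaces are UMD-learnable*, preprint.

[MZ77] J.-F. Mertens and S. Zamir, *The maximal variation of a bounded martingale*, Israel J. Math. **27** (1977).

[NN94] Y. Nesterov and A. Nemirovskii, *Interior-point polynomial algorithms in convex programming*, SIAM, 1994.

[Ric68] R. Richberg, *Stetige streng pseudokonvexe Funktionen*, Math. Ann. **175** (1968).

[RT10] P. Rusmevichientong and J. Tsitsiklis, *Linearly parameterized bandits*, Math. Oper. Res. **35** (2010).

[Sha15] O. Shamir, *On the complexity of bandit linear optimization*, COLT, 2015.

[SST11] N. Srebro, K. Sridharan, and A. Tewari, *On the universality of online mirror descent*, arXiv:1107.4080.

[ZL19] J. Zimmert and T. Lattimore, *Connections between mirror descent, Thompson sampling and the information ratio*, NeurIPS, 2019.
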